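# Critical Dimensions for Nonparametric Causal Inference with Functional Covariates under Polynomial Small Ball Probabilities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nonparametric adjustment for a functional covariate is commonly justified by assuming that balls of radius $h$ have probability of order $h^\alpha$. This article determines the minimax exponent for the average treatment effect in that setting, under unconfoundedness, overlap, and bounded conditional second moments. Suppose that the covariate lies in an infinite-dimensional Hilbert space and that the propensity score and outcome regressions have Fréchet smoothness $\gamma$. Efficient $\sqrt n$-consistent estimation is then possible if $\alpha<4\min\{\gamma,2\}$, and uniform $\sqrt n$-consistency is impossible if $\alpha>4\min\{\gamma,2\}$. In particular, no degree of smoothness suffices above dimension eight. If the support is locally flat to order $r$, as a $C^r$ manifold is, the boundary becomes $4\min\{\gamma,2r\}$. One inverse probability weighting estimator, which uses the curves only through their pairwise distances, attains all of these exponents without knowledge of $(\alpha,\gamma,r)$. We also show that the boundary is $4\gamma$ when smoothness is imposed on spherical means, and is four for Fréchet smoothness $\gamma\ge1$ in the supremum norm.

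**KEYWORDS**: Causal inference; Functional data; Intrinsic dimension; Minimax rate; Semiparametric estimation

## 1. Introduction

Price paths, consumption profiles, and medical images often influence both a treatment and its outcome. Nonparametric methods for such covariates are governed by the probability of small balls (Ferraty and Vieu 2006). When this probability is of order $h^\alpha$, it is customary to regard $\alpha$ as the dimension of the covariate and to expect the theory for $\mathbb R^\alpha$ to carry over.

Kurisu, Otsu, and Xu (2025, KOX hereafter) brought this framework to the average treatment effect (ATE). They assumed that spherical means of the nuisance functions have smoothness $\gamma$ in the radius, and proved efficiency of a kernel inverse probability weighting (IPW) estimator. Their bandwidth conditions require $\alpha<\gamma$, and their example verifying the assumptions is a curve with finitely many basis coefficients. This leaves open when $\sqrt n$-consistent estimation is possible at all, and whether $\alpha$ still acts as a dimension when the curves span an infinite-dimensional space.

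This article answers both questions, except at the boundary itself. In each of the following models with small ball exponent $\alpha$, the minimax error is $n^{-\min\{1/2,\,2s/\alpha\}+o(1)}$, and an efficient estimator exists if $\alpha<4s$.

| Space | Assumption | Effective smoothness $s$ |
|---|---|---|
| Hilbert | Fréchet smoothness $\gamma$ | $\min\{\gamma,2\}$ |
| Hilbert | Fréchet smoothness $\gamma$, support flat to order $r$ | $\min\{\gamma,2r\}$ |
| $C[0,1]$ or $L^1[0,1]$ | Fréchet smoothness $\gamma\ge 1$ | $1$ |
| Any infinite-dimensional separable Banach space | Spherical means of smoothness $\gamma$ | $\gamma$ |

The first two rows are the main result. They show that the Euclidean analogy holds up to two derivatives and then fails: the usable smoothness of the nuisance functions is capped at twice that of the set carrying the curves. For integer $\alpha>8$, no estimator is uniformly $\sqrt n$-consistent even if the covariate has a known law on a $C^1$ manifold and the conditional probabilities of the treatment and outcome cells are quadratic polynomials. The last row multiplies the range of dimensions in KOX by four, and no larger factor is possible.

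For covariates in $\mathbb R^\alpha$, the boundary $\alpha=4\gamma$ is due to Robins et al. (2009). Liu et al. (2017) obtained efficiency for $\alpha<4\gamma$ without smoothness of the covariate density. In regression, rates governed by an intrinsic dimension were obtained by Bickel and Li (2007) and Nakada and Imaizumi (2020) in a fixed ambient dimension, and by Lin and Yao (2021) for curves on a manifold. Exponentially small ball probabilities lead to a different theory (Mas 2012; Jirak et al. 2025) and are not treated here. In approximation theory, Li and Zhang (2026) also found quadratic maps to be extremal examples, for widths of holomorphic images.

Several of our tools have precedents. The IPW weights come from kernel stochastic gradient descent (Dieuleveut and Bach 2016) applied to the Riesz loss (Chernozhukov, Newey, and Singh 2022). The kernel is related to the multiscale fits of Liao, Maggioni, and Vigogna (2022). Its analysis uses a determinant argument familiar from linear bandits (Abbasi-Yadkori, Pál, and Szepesvári 2011) and sample compression (Littlestone and Warmuth 1986). Our second estimator uses double cross-fitting (Newey and Robins 2018; McClean et al. 2024). The lower bounds combine an embedding in the style of Assouad (1983) with moment matching (Lepski, Nemirovski, and Spokoiny 1999), which Zeng et al. (2024) applied to the ATE with discrete covariates. Hou and Li (2026) studied the related cost of rough designs for conditional effects.

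Section 2 explains the role of geometry. Section 3 defines the estimators, and Section 4 states the results. All proofs are in the Appendix.

## 2. Functional Data and their Geometry

Three types of curves with polynomial small ball probabilities are worth keeping in mind. In each, $U$ has a density on a cube that is bounded above and away from zero.

First, $X=\sum_{j\le\alpha}U_jq_j$ may be a finite orthonormal expansion, which is a Euclidean covariate in disguise.

Second, $X=\Phi(U)$ may be a nonlinear function of $\alpha$ latent factors, with $\Phi$ bi-Lipschitz and of class $C^r$. A nuisance function of smoothness $\gamma$ in $X$ generally has smoothness only $\min\{\gamma,r\}$ in $U$. Euclidean results would therefore require $\alpha<4\min\{\gamma,r\}$ even if $U$ were observed.

Third, $X(t)=(\mathbb I\{t\ge U_j\})_{j\le k}$ may record $k$ event times. Squared $L^2$ distances equal $\sum_j|U_j-U_j'|$, so $\alpha=2k$, and the curve is nowhere differentiable in $U$.

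The following informal argument explains the number $2r$. Within a ball of radius $h$, the support stays within $h^r$ of a subspace of bounded dimension. In a function space, the residuals in different balls can be mutually orthogonal, with coordinates $x_1,x_2,\ldots$. A linear functional $\sum_i\omega_ix_i$ must satisfy $\sum_i\omega_i^2\le1$, so it cannot respond strongly to many residuals. A quadratic functional $\sum_i\omega_ix_i^2$ need only satisfy $\max_i|\omega_i|\le1$. It can thus hide a separate perturbation of height $h^{2r}$ in every ball. We show that this obstruction is real and that there is no larger one at the level of the ATE exponent.

## 3. Setup and Estimators

We observe an iid sample of $(D,Y,X)$ of size $n$, where $D\in\{0,1\}$ and $Y=Y(D)$. The target is $\theta=\mathbb E[Y(1)-Y(0)]$. After identifying curves at semi-distance zero, we regard $X$ as an element of a separable Banach space $(\mathcal M,\|\cdot\|)$. Its law $P$ has unknown support $\mathcal X$, contained in the open unit ball $\mathcal U$. Let $\mathcal B(x,h)$ denote a closed ball, and put $p(x)=\mathbb P\{D=1|X=x\}$ and $m_d(x)=\mathbb E[Y|X=x,D=d]$. Fix a constant $C_0>2$.

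**Assumption 1.** Given $X$, the treatment $D$ is independent of $(Y(0),Y(1))$. For $x\in\mathcal X$ and $d=0,1$, we have $C_0^{-1}\le p(x)\le1-C_0^{-1}$ and $\mathbb E[Y^2|X=x,D=d]\le C_0$.

Set aside a pilot sample of size $n_0=\lfloor n/\log n\rfloor$, and label the other observations $1,\ldots,N$. Our benchmark is the infeasible average $\bar\theta=N^{-1}\sum_{i\le N}\phi_i$, where
$$\phi=m_1(X)-m_0(X)+\frac{D\{Y-m_1(X)\}}{p(X)}-\frac{(1-D)\{Y-m_0(X)\}}{1-p(X)}.$$
The variance $V_\theta=\operatorname{var}(\phi)$ is the efficiency bound of Hahn (1998).

### 3.1. A Recursive IPW Estimator

Suppose that $\mathcal M$ is a Hilbert space. Let $J=\lceil\log_2n\rceil$ and $h_\ell=2^{-\ell}$. All choices and ties below are resolved by the order of the observations.

*Cells.* For $0\le\ell\le J$, let $\mathcal Z_\ell$ be a maximal set of pilot covariates with mutual distances exceeding $h_\ell$. Let $z_J(x)$ be the point of $\mathcal Z_J$ nearest to $x$. Recursively, let $z_{\ell-1}(x)$ be the point of $\mathcal Z_{\ell-1}$ nearest to $z_\ell(x)$.

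*Ellipsoids.* For each $\ell$, each $z\in\mathcal Z_\ell$, and each $\varepsilon\in\{2^j:|j|\le J\}$, start from the operator $\Sigma=\varepsilon^2I$ and consider
$$\mathcal E=\{x:\langle x-z,\Sigma^{-1}(x-z)\rangle\le1\}.$$
As long as some pilot covariate $Z$ lies in $\mathcal B(z,3h_\ell)\setminus\mathcal E$, add $(Z-z)\otimes(Z-z)$ to $\Sigma$. An added point remains in $\mathcal E$ thereafter, so the procedure stops.

*Kernel.* If $z_\ell(x)=z_\ell(y)=z$ and both points lie in the final ellipsoid for $(\ell,z,\varepsilon)$, set
$$\kappa_{\ell,\varepsilon}(x,y)=\exp\{\langle x-z,\Sigma^{-1}(y-z)\rangle-1\}.$$
Otherwise set it to zero. Let $\kappa$ be the average of these $(J+1)(2J+1)$ kernels. It is positive semidefinite and $\kappa(x,x)\le1$.

*Weights.* With $\eta=1/\log n$ and $\hat a_0=0$, define
$$\hat a_t=\hat a_{t-1}+\eta\{1-D_t\hat a_{t-1}(X_t)\}\kappa(X_t,\cdot),\qquad \hat\mu_1=\frac1N\sum_{t=1}^ND_t\hat a_{t-1}(X_t)Y_t.\tag{3.1}$$
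Here $\hat a_t$ estimates $a=1/p$. Define $\hat\mu_0$ by replacing $D$ with $1-D$, and let $\hat\theta=\hat\mu_1-\hat\mu_0$. By polarization and the Woodbury formula, the curves enter $\hat\theta$ only through their pairwise distances.

### 3.2. A Radial Estimator

Now let $\mathcal M$ be arbitrary, and write $\gamma_0=\lceil\gamma\rceil-1$. Put $K=\lceil(\log n)^2\rceil$ and $n_1=n_0/(10K)$. From the pilot sample, take $2K+1$ disjoint folds with independent Poisson$(n_1)$ sizes. If the sizes sum to more than $n_0$, set the estimator to zero.

For a response $W$, regress $W_j$ on a polynomial of degree $\gamma_0$ in $\|X_j-x\|$, using the observations of fold $i$ in $\mathcal B(x,h)$. Write the intercept as $\mathcal S_i[W](x)=\sum_jw_j(x)W_j$. Set the weights to zero if the design is singular or $\sum_j|w_j(x)|>n$. Define
$$\tilde a=\sum_{j=0}^K\prod_{i=1}^j(1-\mathcal S_i[D]),$$
and define $\tilde a'$ in the same way from folds $K+1,\ldots,2K$. Then let
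$$\tilde m_1=\mathcal S_{2K+1}[DY\tilde a'(X)],\qquad \tilde\mu_1=\frac1N\sum_{i=1}^N\big[\tilde m_1(X_i)+D_i\tilde a(X_i)\{Y_i-\tilde m_1(X_i)\}\big].$$
Replacing $D$ with $1-D$ gives $\tilde m_0$ and $\tilde\mu_0$. Set $\tilde\theta=\tilde\mu_1-\tilde\mu_0$.

## 4. Asymptotic Theory

Below, $c$ and $C$ are positive constants depending only on the fixed parameters of the statement, and $\Lambda$ denotes a factor of the form $C(\log n)^C$. They may change between occurrences. Inequalities are asserted for all sufficiently large $n$.

### 4.1. Approximation by the Multiscale Kernel

**Assumption 2.** For some $\alpha\ge1$, we have $C_0^{-1}h^\alpha\le P(\mathcal B(x,h))\le C_0h^\alpha$ for all $x\in\mathcal X$ and $0<h\le1$.

**Assumption 3.** (i) Each $g\in\{p,m_0,m_1\}$ extends to $\mathcal U$ with Fréchet derivatives satisfying
$$\|g^{(j)}(x)\|\le C_0\quad(0\le j\le\gamma_0),\qquad\|g^{(\gamma_0)}(x)-g^{(\gamma_0)}(y)\|\le C_0\|x-y\|^{\gamma-\gamma_0}.$$
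The extension of $p$ takes values in $[C_0^{-1},1-C_0^{-1}]$.

(ii) $\mathcal M$ is a Hilbert space, and $\mathcal X$ is flat to order $r\ge1$. That is, for all $x\in\mathcal X$ and $h>0$, there is a subspace $V$ of dimension at most $C_0$ such that $\operatorname{dist}(y-x,V)\le C_0h^r$ for all $y\in\mathcal X\cap\mathcal B(x,h)$.

Assumption 2 is the small ball condition of KOX, with $\alpha$ allowed to be fractional. In Assumption 3(i), derivatives are measured in the usual operator norm of multilinear forms. Flatness to order $r=1$ is no restriction, since one may take $V=\{0\}$. By Taylor's theorem, the second example of Section 2 is flat to order $r$.

Let $\|\cdot\|_\kappa$ be the norm of the reproducing kernel Hilbert space of $\kappa$, and define
$$A_g(t)=\inf_f\big\{\|g-f\|_{L^2(P)}^2+t^{-1}\|f\|_\kappa^2\big\}.$$

**Proposition 1.** *Suppose that Assumptions 2 and 3 hold. Let $s=\min\{\gamma,2r\}$, and let $\beta\in(0,1)$ satisfy $\beta\le2s/\alpha$. With probability at least $1-n^{-2}$, we have $A_g(t)\le\Lambda t^{-\beta}$ for all $1\le t\le n$ and $g\in\{1/p,1/(1-p),m_0,m_1\}$.*

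The next result shows that the recursion (3.1) pays for the *square* of the approximation error. Let $\bar\mu_1$ be the average of $m_1(X_i)+D_ia(X_i)\{Y_i-m_1(X_i)\}$ over $i\le N$.

**Proposition 2.** *Suppose that Assumption 1 holds, and condition on the pilot sample. If $A_a(t)$ and $A_{m_1}(t)$ are at most $Bt^{-\beta}$ for $1\le t\le N$, where $B\ge1$ and $\beta\in(0,1)$, then*
$$\mathbb E(\hat\mu_1-\bar\mu_1)^2\le C\{\eta N^{-1}+B^2\eta^{-2}N^{-2\beta}\}.$$

### 4.2. Asymptotic Properties of the Estimators

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $s=\min\{\gamma,2r\}$. For every $\beta\in(0,1)$ with $\beta\le2s/\alpha$,*
$$\mathbb E(\hat\theta-\bar\theta)^2\le\frac{C}{n\log n}+\Lambda n^{-2\beta}.$$
*In particular, if $\alpha<4\min\{\gamma,2r\}$, then $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,V_\theta)$.*

The estimator does not depend on $\alpha$, $\gamma$, $r$, or $C_0$. The proof uses only the lower bound in Assumption 2.

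We next replace Assumption 3 with the type of smoothness used by KOX.

**Assumption 4.** For each $g\in\{p,m_0,m_1\}$ and $x\in\mathcal X$, there is a polynomial $\pi$ of degree at most $\gamma_0$, with $\pi(0)=g(x)$, such that $R=\|X-x\|$ satisfies
$$|\mathbb E[g(X)|R]-\pi(R)|\le C_0R^\gamma\quad\text{almost surely on }\{R\le1\}.$$

**Theorem 2.** *Suppose that Assumptions 1, 2, and 4 hold, that $h\to0$, and that $nh^\alpha\ge(\log n)^5$. Then*
$$\mathbb E(\tilde\theta-\bar\theta)^2\le C\Big\{h^{4\gamma}+\frac{(\log n)^6}{n^2h^\alpha}\Big\}.$$
*Hence $\sqrt n(\tilde\theta-\theta)\xrightarrow{d}N(0,V_\theta)$ if $nh^{4\gamma}\to0$ and $nh^\alpha/(\log n)^6\to\infty$. Such a bandwidth exists whenever $\alpha<4\gamma$.*

**Remark 1 (The conditions of KOX).** KOX impose radial smoothness on $p$, $p^2$, $m_0$, and $(m_1-m_0)p$, which makes $\mathbb E[Y|X]$ radially smooth. Theorem 2 also holds when Assumption 4 is imposed on that list. It suffices to take $\tilde m_1=(1-\tilde a'')\tilde m_0+\tilde a''\mathcal S[Y]$, where the copy $\tilde a''$ of $\tilde a$ and the smoother $\mathcal S[Y]$ use $K+1$ further folds. See Appendix C.

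**Remark 2 (Inference).** Suppose that the conditions for normality hold and $V_\theta>0$. Computing either estimator on $G\ge2$ equal groups, with $G$ fixed, gives independent and asymptotically normal estimates. Their mean is efficient, and the usual $t_{G-1}$ interval is asymptotically valid, as in Ibragimov and Müller (2010).

### 4.3. Minimax Rates

Let $\mathcal M$ be infinite-dimensional. We consider three models, each of which imposes Assumptions 1 and 2.

- Model H adds Assumption 3. Put $s=\min\{\gamma,2r\}$.
- Model R adds Assumption 4. Put $s=\gamma$.
- Model L adds Assumption 3(i) with $\gamma\ge1$, and $\mathcal M$ contains an isomorphic copy of $\ell^1$. Put $s=1$.

Model L includes $C[0,1]$, $L^1[0,1]$, and the absolutely continuous curves under the total variation semi-norm. Let $\mathcal R_n$ denote the minimax root mean squared error for $\theta$.

**Theorem 3.** *In each of the three models, with $C_0$ sufficiently large, the following hold.*

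*(i) $\mathcal R_n=n^{-\min\{1/2,\,2s/\alpha\}+o(1)}$.*

*(ii) If $\alpha>4s$, there is a fixed covariate law $\nu$ such that, even when $P=\nu$ is known, the minimax error is at least $c(\log n)^{-8}n^{-4s/(4s+\alpha)}$. This exceeds $n^{-1/2}$ by a power of $n$.*

*(iii) In Model H with integer $\alpha$, the lower bounds hold with $\mathcal X$ a fixed bi-Lipschitz $C^r$ image of $[0,1]^\alpha$. In Model H with $\gamma\ge2r$, the bound in (ii) holds with $Y(0)=0$, $Y(1)$ binary, and $p$ and $pm_1$ quadratic polynomials.*

**Remark 3 (The least favorable functionals).** In $L^2[0,1]$, the coordinates in the proof can be realized as normalized indicators of disjoint intervals. The quadratic propensity scores in (iii) are then $p(x)=1/2+\int\omega(t)x(t)^2dt$ with $|\omega|\le1/8$. An unknown weighting of the energy of a curve is therefore enough to produce the boundary $\alpha=8$.

**Remark 4 (Smoothness of spherical means).** For $\gamma>2$ and $8<\alpha<4\gamma$, efficient estimation is possible in Model R, while uniform $\sqrt n$-consistency fails in Model H with $r=1$. High-order radial smoothness is thus a joint restriction on the nuisance functions and the covariate law. It cannot be deduced from Fréchet smoothness and the small ball condition.

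**Remark 5 (The boundary).** At $\alpha=4s$, our bounds give the rate $n^{-1/2}$ up to logarithms. We do not determine whether the logarithms can be removed. The logarithmic tuning sequences were chosen for the proofs, and we make no claim about finite-sample performance.

## Appendix A. Proof of Proposition 1

Put $\sigma=\alpha\beta/2$ and $\rho=\max\{1,\sigma/2\}$. Then
$$\sigma\le\min\{\gamma,2\rho\},\qquad2\sigma<\alpha,\qquad1\le\rho\le\min\{r,\alpha\}.$$
Let $\delta_n=\{(\log n)^3/n\}^{1/\alpha}$. We use only levels $\ell$ with $h_\ell\ge\delta_n$. The lower bound in Assumption 2 gives $|\mathcal Z_\ell|\le Ch_\ell^{-\alpha}$.

For $z\in\mathcal Z_\ell$, choose a subspace $V_{\ell,z}$ of dimension at most $C_0$ such that, with $C_1=3^rC_0$,
$$\operatorname{dist}(y-z,V_{\ell,z})\le C_1h_\ell^\rho\qquad\text{for }y\in\mathcal X\cap\mathcal B(z,3h_\ell).\tag{A.1}$$
Let $\varepsilon_\ell$ be the power of two in $[2C_1h_\ell^\rho,4C_1h_\ell^\rho)$. Since $1/n\le\varepsilon_\ell\le C$, it belongs to the grid of Section 3.1. Write $\mathcal E_{\ell,z}$ for the corresponding ellipsoid.

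**Step 1: Each ellipsoid uses few points.** Suppose that $q$ points are added. Each addition more than doubles $\det(\Sigma/\varepsilon_\ell^2)$, which can be computed on a finite-dimensional space containing $V_{\ell,z}$ and the added vectors. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Apply this to $V_{\ell,z}$ and its orthogonal complement. On the complement, use (A.1) and $\det(I+A)\le e^{\operatorname{tr}A}$. We obtain
$$2^q\le(1+9q/\varepsilon_\ell^2)^{C_0}e^{q/4}\le(1+9n^3)^{C_0}e^{q/4}.$$
Hence $q\le C\log n$.

**Step 2: The pilot event.** Cover $\mathcal X$ by $C\delta_n^{-\alpha}$ balls of radius $\delta_n/2$ centered in $\mathcal X$. Each misses the pilot sample with probability at most $e^{-c(\log n)^2}$. If none is missed, then
$$\|x-z_\ell(x)\|\le\delta_n+\sum_{j=\ell}^Jh_j\le3h_\ell\qquad\text{for all }x\in\mathcal X.\tag{A.2}$$

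By Step 1, the set $\mathcal B(z,3h_\ell)\setminus\mathcal E_{\ell,z}$ is determined by $\ell$ and a list of at most $C\log n$ pilot indices. It contains no pilot covariate. There are at most $e^{C(\log n)^2}$ choices of level and list. For a fixed choice, condition on the listed covariates. If the resulting set has probability above $(\log n)^4/n$, the other pilot covariates all miss it with probability at most $e^{-c(\log n)^3}$. By a union bound, with probability at least $1-n^{-2}$, both (A.2) and
$$P\big(\mathcal B(z,3h_\ell)\setminus\mathcal E_{\ell,z}\big)\le(\log n)^4/n\tag{A.3}$$
hold for all the levels considered and all $z\in\mathcal Z_\ell$. We work on this event.

**Step 3: Taylor polynomials linearized in the normal directions.** Each $g$ in the proposition satisfies the derivative bounds of Assumption 3(i) with $(\sigma,C)$ in place of $(\gamma,C_0)$. Let $G_z$ be its Taylor polynomial at $z$ of degree $\lceil\sigma\rceil-1$, regarded as a polynomial on all of $\mathcal M$. Taylor's theorem gives $|g(x)-G_z(x)|\le C\|x-z\|^\sigma$ on $\mathcal U$. It also bounds the $j$th derivative of $G_z-G_{z'}$ at $z$ by $C\|z-z'\|^{\sigma-j}$ for $j<\sigma$. Therefore
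$$|G_z(y)-G_{z'}(y)|\le C(\|z-z'\|+\|y-z\|)^\sigma\qquad\text{for all }y\in\mathcal M.\tag{A.4}$$

Let $y^*$ be the orthogonal projection of $y$ onto $z+V_{\ell,z}$, and define
$$G_{\ell,z}(y)=G_z(y^*)+\langle\nabla G_z(y^*),y-y^*\rangle.$$
Bounding the second derivative of $G_z$ on the segment from $y^*$ to $y$ gives
$$|G_{\ell,z}(y)-G_z(y)|\le C(1+\|y-z\|)^\sigma\operatorname{dist}(y-z,V_{\ell,z})^2.\tag{A.5}$$
Put $g_\ell(x)=G_{\ell,z_\ell(x)}(x)$, $g_{-1}=0$, and $\Delta_\ell=g_\ell-g_{\ell-1}$. Since $\sigma\le2\rho$, (A.1), (A.2), and (A.5) imply
$$|g-g_\ell|+|\Delta_\ell|\le Ch_\ell^\sigma\qquad\text{on }\mathcal X.\tag{A.6}$$

**Step 4: The increments are small on the whole ellipsoid.** Fix $\ell\ge1$ and $z\in\mathcal Z_\ell$, and let $z'$ be the point of $\mathcal Z_{\ell-1}$ nearest to $z$. On the cell $\{x:z_\ell(x)=z\}$, the function $\Delta_\ell$ equals the polynomial $H=G_{\ell,z}-G_{\ell-1,z'}$.

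Let $Z_1,\ldots,Z_q$ be the added points. The operator $\Sigma$ equals $LL^*$, where $L(v,b)=\varepsilon_\ell v+\sum_ib_i(Z_i-z)$. Hence each $y\in\mathcal E_{\ell,z}$ can be written as
$$y=z+\varepsilon_\ell v+\sum_{i\le q}b_i(Z_i-z),\qquad\|v\|\le1,\quad|b_i|\le1.$$
The points $z,Z_1,\ldots,Z_q$ lie in both $\mathcal B(z,3h_\ell)$ and $\mathcal B(z',3h_{\ell-1})$. By (A.1) and Step 1, $y$ is within $\Lambda h_\ell$ of $z$ and $z'$, and within $\Lambda h_\ell^\rho$ of both $z+V_{\ell,z}$ and $z'+V_{\ell-1,z'}$. Now (A.4) and (A.5) give
$$\sup_{y\in\mathcal E_{\ell,z}}|H(y)|\le\Lambda h_\ell^\sigma.\tag{A.7}$$
For $\ell=0$, the same bound holds with $H=G_{0,z}$.

**Step 5: From the supremum norm to the kernel norm.** Put $\tilde H(v)=H(z+\Sigma^{1/2}v)$ and $W=\Sigma^{1/2}(V_{\ell,z}+V_{\ell-1,z'})$, omitting the second summand if $\ell=0$. Then $\dim W\le2C_0$. Let $w$ be the vector of coordinates of $v$ along an orthonormal basis of $W$. The construction in Step 3 makes $\tilde H$ affine in the directions orthogonal to $W$. Thus
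$$\tilde H(v)=\sum_{|\mathbf j|<\sigma}w^{\mathbf j}\{a_{\mathbf j}+\langle b_{\mathbf j},v\rangle\},\qquad b_{\mathbf j}\perp W.$$

Restrict $\tilde H$ to the span of $W$ and any one unit vector orthogonal to $W$. The restriction is a polynomial of bounded degree in at most $2C_0+1$ variables, and (A.7) bounds it on the unit ball. Equivalence of norms on such polynomials yields $|a_{\mathbf j}|+\|b_{\mathbf j}\|\le\Lambda h_\ell^\sigma$.

In any orthonormal basis, $e^{\langle v,v'\rangle}=\sum_{\mathbf j}v^{\mathbf j}v'^{\mathbf j}/\mathbf j!$. Monomials of bounded degree therefore have bounded norm for the kernel $e^{\langle v,v'\rangle-1}$. It follows that $\tilde H$ has norm at most $\Lambda h_\ell^\sigma$ for that kernel.

Define $f_\ell(x)=\Delta_\ell(x)\mathbb I\{x\in\mathcal E_{\ell,z_\ell(x)}\}$. Summing over the cells, and using (A.2), (A.3), and (A.6), gives
$$\|f_\ell\|_{\kappa_{\ell,\varepsilon_\ell}}^2\le\Lambda h_\ell^{2\sigma-\alpha},\qquad\|\Delta_\ell-f_\ell\|_{L^2(P)}^2\le\Lambda h_\ell^{2\sigma-\alpha}/n.$$

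**Step 6: Summation.** Given $t\in[1,n]$, let $\bar\ell$ be the largest level with $h_{\bar\ell}\ge\max\{t^{-1/\alpha},\delta_n\}$. Then $0\le\bar\ell\le J$. Put $f=\sum_{\ell\le\bar\ell}f_\ell$. The squared norm for a sum of kernels is at most the sum of the squared norms of the components in any decomposition. Since $2\sigma<\alpha$,
$$\|f\|_\kappa^2\le\Lambda h_{\bar\ell}^{2\sigma-\alpha},\qquad\|g-f\|_{L^2(P)}^2\le\Lambda\big(h_{\bar\ell}^{2\sigma}+h_{\bar\ell}^{2\sigma-\alpha}/n\big).$$
Finally, $h_{\bar\ell}^{-\alpha}\le t\le n$ and $h_{\bar\ell}\le\Lambda t^{-1/\alpha}$. Hence $A_g(t)\le\Lambda t^{-2\sigma/\alpha}=\Lambda t^{-\beta}$. ∎

## Appendix B. Proofs of Proposition 2 and Theorem 1

In this appendix, $m=m_1$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p\,dP)$. This norm is equivalent to, and at most, that of $L^2(P)$. Let $T$ be the integral operator of $\kappa$ on this space, so that $0\preceq T\preceq I$, and put $S=I-\eta T$.

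If $\iota$ is the inclusion of the kernel space into $L^2(p\,dP)$, then $T=\iota\iota^*$. By polar decomposition, every $f$ in the kernel space can be written as
$$f=T^{1/2}v,\qquad\|v\|\le\|f\|_\kappa.\tag{B.1}$$
Splitting $g=(g-f)+f$ shows that, for $g\in\{a,m\}$ and $1\le t\le N$,
$$\langle g,(I+tT)^{-1}g\rangle\le2A_g(t)\le2Bt^{-\beta}.\tag{B.2}$$
Since $(1-\eta\lambda)^t\le\eta^{-1}(1+t\lambda)^{-1}$ on $[0,1]$, we obtain
$$\|S^tg\|^2\le\langle g,S^tg\rangle\le CB\eta^{-1}(1+t)^{-\beta},\qquad0\le t\le N.\tag{B.3}$$

**Step 1: An exact identity.** Put $e_t=a-\hat a_t$ and $u_t=1-D_t\hat a_{t-1}(X_t)$. For any fixed square integrable $g$, the conditional mean of $u_tg(X_t)$ given the past is $\langle e_{t-1},g\rangle$. Thus
$$\xi_t(g)=u_tg(X_t)-\langle e_{t-1},g\rangle$$
is a martingale difference, linear in $g$. By (3.1), $\langle e_t,g\rangle=\langle e_{t-1},Sg\rangle-\xi_t(\eta Tg)$. Iteration gives
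$$\langle e_t,g\rangle=\langle a,S^tg\rangle-\sum_{j=1}^t\xi_j(\eta TS^{t-j}g).$$
Summing these identities and using $\sum_{i<k}\eta TS^i=I-S^k$, we find
$$\sum_{j=1}^tu_jg(X_j)=\sum_{j=0}^{t-1}\langle a,S^jg\rangle+\sum_{j=1}^t\xi_j(S^{t-j}g).\tag{B.4}$$

**Step 2: Pointwise moments of the weights.** Let $Q=\max_{t\le N}\sup_x\mathbb E(1+|\hat a_t(x)|)^2$, which is finite because $|\kappa|\le1$. Independence of $X_j$ and $\hat a_{j-1}$ gives $\mathbb E\xi_j(g)^2\le CQ\|g\|^2$.

Write $\kappa_x=\kappa(x,\cdot)$, so that $\|\kappa_x\|_\kappa\le1$ and $\hat a_t(x)=\eta\sum_{j\le t}u_j\kappa_x(X_j)$. By (B.4) and (B.1),
$$\operatorname{var}\hat a_t(x)\le CQ\eta^2\sup_{0<\lambda\le1}\lambda\sum_{j\ge0}(1-\eta\lambda)^{2j}\le C\eta Q.$$
The mean of $\hat a_t(x)$ is $\langle q_t(T)a,\kappa_x\rangle$, where $q_t(\lambda)=\eta\sum_{j<t}(1-\eta\lambda)^j\le\min\{t,1/\lambda\}$. Hence $\lambda q_t(\lambda)^2\le2t/(1+t\lambda)$. By (B.1) and (B.2), the squared mean is at most $4Bt^{1-\beta}$. Thus $Q\le CBN^{1-\beta}+C\eta Q$. Since $\eta\to0$,
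$$Q\le CBN^{1-\beta}.\tag{B.5}$$

**Step 3: Average error of the weights.** For $f$ in the kernel space,
$$\|\hat a_t-f\|_\kappa^2\le\|\hat a_{t-1}-f\|_\kappa^2+2\eta u_t(\hat a_{t-1}-f)(X_t)+\eta^2u_t^2.$$
We also have
$$2\langle e_{t-1},\hat a_{t-1}-f\rangle\le\|a-f\|^2-\|e_{t-1}\|^2,\qquad\mathbb Eu_t^2\le C(1+\mathbb E\|e_{t-1}\|^2).$$
Take expectations, sum over $t$, absorb the terms $C\eta^2\mathbb E\|e_{t-1}\|^2$, and minimize over $f$. This yields
$$\frac1N\sum_{t=1}^N\mathbb E\|e_{t-1}\|^2\le C(\eta+B\eta^{-1}N^{-\beta}).\tag{B.6}$$

**Step 4: Conclusion.** Direct algebra gives
$$\hat\mu_1-\bar\mu_1=-\frac1N\sum_{t=1}^ND_te_{t-1}(X_t)\{Y_t-m(X_t)\}-\frac1N\sum_{t=1}^Nu_tm(X_t).$$
The first term is an average of martingale differences. By (B.6), its second moment is at most $CN^{-1}(\eta+B\eta^{-1}N^{-\beta})$.

Apply (B.4) to the second term. Since $|\langle a,S^jm\rangle|^2\le\langle a,S^ja\rangle\langle m,S^jm\rangle$, its mean is at most $CB\eta^{-1}N^{-\beta}$ in absolute value, by (B.3). By (B.3) and (B.5), its variance is at most
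$$CQN^{-2}\sum_{j<N}\|S^jm\|^2\le CB^2\eta^{-1}N^{-2\beta}.$$
This proves Proposition 2. ∎

For Theorem 1, apply Proposition 2 to both treatment arms. On the event of Proposition 1, take $B=\Lambda$. Off that event, the choice $f=0$ permits $B=Cn$. Thus $\mathbb EB^2\le\Lambda$, which gives the stated bound. If $\alpha<4s$, choose $\beta>1/2$. Then $\hat\theta-\bar\theta=o_p(n^{-1/2})$, and the central limit theorem applies to $\bar\theta$. ∎

## Appendix C. Proof of Theorem 2

The fold sizes overflow with probability at most $e^{-cn_0}$, independently of $\bar\theta$. We may therefore analyze the version with an unlimited pilot sample, in which the folds are independent Poisson processes.

Put $k=n_1h^\alpha\ge c(\log n)^2$ and $v_n=h^{2\gamma}+1/k$. Call a random function $G$ *accurate* for a bounded function $g$ if, for all $x\in\mathcal X$,
$$|\mathbb EG(x)-g(x)|\le Ch^\gamma,\qquad\mathbb E\{G(x)-g(x)\}^2\le Cv_n.$$
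Accuracy is preserved by finite sums, and by products of two independent factors.

**Step 1: The smoother is accurate.** Suppose that $\mathbb E[W^2|X]\le C$ and that $g(X)=\mathbb E[W|X]$ satisfies the condition in Assumption 4. Fix $x$ and let $R_j=\|X_j-x\|$. Choose $\lambda\in(0,1)$ with $\lambda^\alpha\le1/(2C_0^2)$. By Assumption 2, each annulus
$$\{\lambda^{2i+1}h<\|X-x\|\le\lambda^{2i}h\},\qquad i=0,\ldots,\gamma_0,$$
has probability at least $ch^\alpha$. With probability at least $1-Ce^{-ck}$, each annulus contains at least $ck$ points of the fold, and $\mathcal B(x,h)$ contains at most $Ck$.

The $\gamma_0+1$ intervals $[\lambda^{2i+1},\lambda^{2i}]$ are separated. By Lagrange interpolation, a polynomial of degree at most $\gamma_0$ with a unit coefficient vector has absolute value at least $c$ throughout one of them. On the above event, the Gram matrix of the powers of $R_j/h$ is therefore at least $ckI$, and $|w_j|\le C/k$.

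The weights depend only on the distances, and on this event they satisfy $\sum_jw_j\pi(R_j)=\pi(0)=g(x)$. Conditionally on the distances, the bias is thus $O(h^\gamma)$ and the variance is $O(1/k)$. The exceptional event contributes at most $Cn^2e^{-ck}$ to either moment, which is smaller than any power of $1/n$. So $\mathcal S_i[W]$ is accurate for $g$. The same argument shows that
$$\mathbb E\Big(\sum_j|w_jY_j|\Big)^2\le C.\tag{C.1}$$

**Step 2: The inverse propensity score.** Fix $x$, and let $\bar p=\mathbb E\mathcal S_1[D](x)=p(x)+O(h^\gamma)$. Independence of the folds gives
$$\mathbb E\tilde a(x)=\sum_{j\le K}(1-\bar p)^j=a(x)+O(h^\gamma),$$
because the tail of the series is smaller than any power of $1/n$. The root mean square of $1-\mathcal S_i[D](x)$ is at most $b=1-1/(2C_0)$. By telescoping, the $j$th product in $\tilde a(x)$ differs from $\{1-p(x)\}^j$ by at most $Cjb^{j-1}v_n^{1/2}$ in root mean square. Summing over $j$ shows that $\tilde a$, and likewise $\tilde a'$, is accurate for $a$.

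**Step 3: The outcome regression.** Write
$$\tilde m_1=\mathcal S_{2K+1}[DYa(X)]+\mathcal S_{2K+1}[DY(\tilde a'-a)(X)].$$
The first term is accurate for $m_1$ by Step 1. For the second, condition on fold $2K+1$ and use Step 2, Minkowski's inequality, and (C.1). This shows that it is accurate for zero. Hence $\tilde m_1$ is accurate for $m_1$, and it is independent of $\tilde a$.

The estimator in Remark 1 has the same two properties, because $m_1=(1-a)m_0+a\mathbb E[Y|X]$. Its $3K+2$ folds have total expected size at most $n_0/2$, so the overflow bound still applies.

**Step 4: The remainder.** The difference $\tilde\mu_1-\bar\mu_1$ is the sample average of
$$(\tilde m_1-m_1)(1-D\tilde a)+D(\tilde a-a)(Y-m_1).$$
Each summand has second moment at most $Cv_n$. Its mean given the pilot sample is $-\int\Xi\,dP$, where $\Xi=p(\tilde a-a)(\tilde m_1-m_1)$. By independence, $|\mathbb E\Xi(x)|\le Ch^{2\gamma}$ and $\mathbb E\Xi(x)^2\le Cv_n^2$.

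Moreover, $\Xi(x)$ depends only on the Poisson points in $\mathcal B(x,2h)$. Thus $\Xi(x)$ and $\Xi(y)$ are independent when $\|x-y\|>4h$, and Assumption 2 gives $\operatorname{var}\int\Xi\,dP\le Ch^\alpha v_n^2$. Altogether,
$$\mathbb E(\tilde\mu_1-\bar\mu_1)^2\le C\big(v_n/N+h^{4\gamma}+h^\alpha v_n^2\big)\le C\{h^{4\gamma}+(n_1^2h^\alpha)^{-1}\}.$$
The control arm is identical, and $n_1\asymp n/(\log n)^3$. ∎

## Appendix D. Proof of Theorem 3

The upper bound in Model H follows from Theorem 1. In Model R it follows from Theorem 2 with $nh^\alpha=(\log n)^7$. In Model L the nuisance functions are Lipschitz, so Assumption 4 holds with smoothness one and Theorem 2 applies again.

Varying a constant Bernoulli mean $m_1$ gives $\mathcal R_n\ge cn^{-1/2}$ for any admissible covariate law, including those constructed below. It remains to treat $\alpha>4s$. Throughout, $Y(0)=0$ and $Y(1)$ is binary.

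**Lemma 1.** *Let $\nu$ be a probability measure. For each $n$, let $B_1,\ldots,B_M$ be disjoint sets with $\nu(B_i)\asymp1/M$. Let $0\le\psi_i\le1$ vanish off $B_i$ and satisfy $\int\psi_i^2d\nu\asymp1/M$. Suppose that $\epsilon\le1/8$ and $M\epsilon^2\to\infty$, and put $\mathcal F=\{\epsilon\sum_i\omega_i\psi_i:|\omega_i|\le1\}$. The minimax error for $\theta$ is at least $c\epsilon^2$ in each of the following cases.*

*(a) $M\ge n^{1+\delta}$ for some fixed $\delta>0$, and the model contains all laws with $dP/d\nu\in[1/2,3/2]$, $1/p=2+2f$, and $m_1=1/2+f'$, where $f,f'\in\mathcal F$.*

*(b) $n^2\epsilon^4/M\to0$, and the model contains all laws with $P=\nu$, $p=1/2+f$, and $pm_1=1/4+f$, where $f\in\mathcal F$.*

*Proof.* In each case we construct two priors. The two resulting laws of the sample will have total variation distance tending to zero, and the values of $\theta$ will lie in sets separated by $c\epsilon^2$ with probability tending to one. An estimator with error below a small multiple of $\epsilon^2$ would distinguish the priors, which proves the claim.

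(a) Fix an integer $q>1/\delta$. Let $I$ be Binomial$(q+1,1/2)$, and put $\zeta=1+I/(4q+4)$ and $\tau=(-1)^I$. Differences of order $q+1$ annihilate polynomials of degree $q$, so $\mathbb E[\tau\zeta^j]=0$ for $0\le j\le q$. On the other hand,
$$\mathbb E[\tau/\zeta]=2^{-q-1}\int_0^\infty e^{-t}\{1-e^{-t/(4q+4)}\}^{q+1}dt>0.$$
Let $\xi$ be an independent random sign.

Group the sets into pairs $(B_i,B_i')$ with $\nu(B_i)\le\nu(B_i')$, discarding one set if necessary. Give each pair an independent copy of $(\zeta,\tau,\xi)$. On $B_i$, set
$$\frac{dP}{d\nu}=\zeta+\epsilon\xi\psi_i,\qquad\frac1p=2+\frac{2\epsilon\xi\psi_i}{\zeta},\qquad m_1=\frac12+\frac{\epsilon\xi\tau\psi_i}{\zeta}.$$
On $B_i'$, choose the constant density that gives the pair total mass $\nu(B_i\cup B_i')$. Elsewhere use density one. Outside the first members of the pairs, set $p=m_1=1/2$. All densities lie within $3/8$ of one. This defines the first prior, and the second replaces every $\tau$ by $-\tau$.

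On $B_i$, the joint densities of the cells $(D,Y)=(1,1),(1,0),(0,0)$ are
$$\frac\zeta4+\frac{\epsilon\xi\tau\psi_i}2,\qquad\frac\zeta4-\frac{\epsilon\xi\tau\psi_i}2,\qquad\frac\zeta2+\epsilon\xi\psi_i.$$
On $B_i'$, they are affine in $(\zeta,\xi)$. The likelihood of at most $q$ observations in one pair thus has the form $A(\zeta,\xi)+\tau A'(\zeta,\xi)$, where $A'$ is a polynomial of degree at most $q$ in $\zeta$. Its expectation is the same under both priors.

The two mixture densities therefore agree unless some pair holds more than $q$ observations. The masses of the pairs are nonrandom, so this event has probability at most $M(Cn/M)^{q+1}=O(n^{1-q\delta})\to0$. Finally, summing over the pairs,
$$\theta=\frac12\pm\sum_i\Big\{\epsilon\xi_i\tau_i\int\psi_i\,d\nu+\epsilon^2\frac{\tau_i}{\zeta_i}\int\psi_i^2\,d\nu\Big\}.$$
The two prior means differ by at least $c\epsilon^2$, and the prior variances are $O(\epsilon^2/M)=o(\epsilon^4)$.

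(b) Compare $f=0$ with $f=\epsilon\sum_i\xi_i\psi_i$, where the $\xi_i$ are independent signs. The three cell probabilities are $1/4+f$, $1/4$, and $1/2-f$. With $f'$ an independent copy of $f$, the chi-squared divergence satisfies
$$1+\chi^2=\mathbb E\Big(1+6\int ff'd\nu\Big)^n\le\prod_i\cosh\Big(6n\epsilon^2\int\psi_i^2d\nu\Big)\le e^{Cn^2\epsilon^4/M}\to1.$$
Also,
$$\theta=\frac12+\int f\,d\nu-\int\frac{2f^2}{1+2f}\,d\nu.$$
The first integral is $O_p(\epsilon/\sqrt M)=o_p(\epsilon^2)$, and the second is at least $c\epsilon^2$. ∎

**Model H.** Let $k=\lceil\alpha\rceil$. If $\alpha$ is an integer, let $\nu_0$ be uniform on $[0,1]^k$. Otherwise let it be the natural measure on the product of $k$ two-piece Cantor sets with contraction ratio $2^{-k/\alpha}$. In both cases, balls of radius $h\le1$ centered in the support have mass of order $h^\alpha$.

For each $\ell\ge1$, choose a maximal $2^{-\ell}$-separated set $\{u_{\ell i}\}$ in the support. It has $M\asymp2^{\alpha\ell}$ points. Let $\chi:\mathbb R^k\to[0,1]$ be smooth, equal to one for $|u|\le1/8$, and zero for $|u|\ge1/4$. Put $\chi_{\ell i}(u)=\chi(2^\ell(u-u_{\ell i}))$ and
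$$\Phi(u)=c_*\Big(u,\ \big(\ell^{-2}2^{-r\ell}\chi_{\ell i}(u)\big)_{\ell,i}\Big)\in\mathbb R^k\oplus\ell^2\cong\mathcal M.\tag{D.1}$$
Here $c_*\le1$ is small enough that $\Phi([0,1]^k)\subset\mathcal U$.

At each level the bumps have disjoint supports. The $j$th derivative of the level-$\ell$ block is therefore bounded by $C_j\ell^{-2}2^{(j-r)\ell}$, and its $C^r$ norm is at most $C\ell^{-2}$. Hence $\Phi$ is of class $C^r$. It is bi-Lipschitz because $r\ge1$ and its first block is $c_*u$.

Let $\nu$ be the image of $\nu_0$ under $\Phi$. Every $P$ with $dP/d\nu\in[1/2,3/2]$ satisfies Assumption 2. Assumption 3(ii) follows from Taylor's theorem, with $V$ spanned by the partial derivatives of $\Phi$ of orders $1,\ldots,\lceil r\rceil-1$.

Fix a level $\ell$. Let $B_i$ be the image of the ball of radius $2^{-\ell}/4$ about $u_{\ell i}$. Put $\psi_i(\Phi(u))=\chi_{\ell i}(u)^2$ and $\epsilon=c_*^2\ell^{-4}2^{-s\ell}/8$. We extend each $f\in\mathcal F$ to $\mathcal U$ as follows.

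- If $s=2r$, then $f$ is the restriction of the quadratic form $\frac18\sum_i\omega_ix_{\ell i}^2$, whose operator norm is at most $1/8$.
- If $s=\gamma<2r$, regard $f$ as a function of the first block in (D.1). It is a sum of disjoint bumps of width $2^{-\ell}$ and height at most $2^{-\gamma\ell}$.

In both cases $|f|\le1/8$ on $\mathcal U$, and the derivative bounds of Assumption 3(i) hold with a constant free of $\ell$. The nuisance functions in Lemma 1 are fixed smooth functions of such $f$, so the laws belong to Model H.

**Model L.** Use (D.1) with $r=1$ and with values in $\ell^1$, embedded in $\mathcal M$. The map is again bi-Lipschitz. Take $\psi_i(\Phi(u))=\chi_{\ell i}(u)$ and $\epsilon=c\ell^{-4}2^{-\ell}$. Each $f\in\mathcal F$ is then the restriction of a linear functional on $\ell^1$ whose coefficients are at most $c/c_*$ in absolute value. For small $c$, the Hahn–Banach theorem extends it to $\mathcal M$ with norm at most $1/8$. The laws in Lemma 1 thus belong to Model L.

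**Model R.** Use the product Cantor measure with an integer $k>\alpha$, scaled into the unit ball of a $k$-dimensional subspace of $\mathcal M$. Let $B_i$ be the $M=2^{k\ell}$ pieces of generation $\ell$. Their mutual distances are at least $cM^{-1/\alpha}$. Take $\psi_i=\mathbb I_{B_i}$ and $\epsilon=c\ell^{-4}M^{-\gamma/\alpha}$. The nuisance functions then satisfy $|g(x)-g(y)|\le C\|x-y\|^\gamma$ on the support, so Assumption 4 holds with a constant polynomial.

**Choice of level.** In all three models, $\nu$ is fixed, $M$ can be chosen within a constant factor of any large number, and $\epsilon\asymp(\log M)^{-4}M^{-s/\alpha}$. Since $\alpha>4s$, we have $M\epsilon^2\to\infty$.

Take $M\ge n^{1+\delta}$ with $M\asymp n^{1+\delta}$. Lemma 1(a) gives
$$\mathcal R_n\ge c_\delta(\log n)^{-8}n^{-2s(1+\delta)/\alpha}$$
for every $\delta>0$, which completes (i). Taking $M\asymp n^{2\alpha/(4s+\alpha)}$ in Lemma 1(b) proves (ii). Part (iii) follows from the construction for Model H. ∎
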